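# A SHARP MEMORY THRESHOLD FOR SIGN-SIGN LMS WITH GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The averaged equation of the sign-sign LMS algorithm is stable for zero mean Gaussian inputs. We determine how much memory the input may have before this stability ceases to control the mean error of the algorithm, in the absence of measurement noise. If the input correlations are $o(1/\log k)$, the error is eventually of the order of the step size $\mu$ in every moment. For each $\varepsilon>0$, however, there is a unit variance Gaussian input, with correlations eventually below $\varepsilon/\log k$, on which the three-tap algorithm has mean error at least $\mu k^{1-\varepsilon}$ at all large times $k$. This holds for every $\mu$ and almost every initial error.

For ergodic Gaussian sources with bounded spectral density near $0$, $\pi/2$ and $\pi$, we give a necessary and sufficient spectral condition for bounded mean error on every finite impulse response channel with Gaussian moving average noise. The lower bounds come from a new instability. At every frequency in $(0,\pi)$ other than $\pi/2$, an arbitrarily weak sinusoid in suitably colored Gaussian noise makes the three-tap algorithm diverge almost surely, from almost every initial error.

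## 1. INTRODUCTION

Without measurement noise, the parameter error of the $n$-tap sign-sign algorithm obeys

$$\theta_{k+1}=\theta_k-\mu\,\mathrm{sgn}(X_k)\,\mathrm{sgn}(X_k'\theta_k),\qquad X_k=(x_k,\dots,x_{k-n+1})'. \tag{1.1}$$

We take $\mathrm{sgn}\,0=0$ and $\theta_0$ deterministic. Since the origin is absorbing, lower bounds must exclude some initial errors. We call $\theta_0$ *generic* if its first component is not an integer multiple of $\mu$.

Anderson, Mareels, Sethares and Johnson [1] showed that (1.1) follows an averaged equation, in expectation, over times of order $1/\mu$. They proved this equation stable for zero mean Gaussian inputs, and inferred that the error ultimately becomes of order $\mu$. A finite horizon approximation does not by itself justify that step. We show that the conclusion holds in probability for every ergodic Gaussian input, and we locate the point at which it can fail in the mean.

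Later analyses treat white inputs [2], [3] and the mean and mean square behavior with correlated Gaussian data [4]. Bucklew, Kurtz and Sethares [5] give a general weak convergence theory and a local stability test based on $E[\mathrm{sgn}(X)X']$, the matrix that also governs the signed regressor algorithm [6]. Divergence is known for deterministic inputs [7], [8] and was simulated for a non-Gaussian input in [1]. Related counterexamples for signed stochastic gradient descent appear in [9]. We know of no earlier Gaussian input with unbounded mean error. Our examples also pass the test of [5].

The relevant measure of memory is spectral. Let a stationary Gaussian process of positive variance have covariances $\rho_k=\int e^{ik\lambda}F(d\lambda)$. By Maruyama's theorem it is ergodic exactly when $F$ has no atoms. It is then weakly mixing, so its product with any ergodic system is ergodic [10]. Put

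$$Q(r)=\sup_\lambda F[\lambda-1/r,\lambda+1/r],\qquad r\ge1 .$$

The threshold is the condition

$$Q(r)\log r\to0\quad\text{as } r\to\infty. \tag{1.2}$$

Integrating a Fejér kernel against $F$ gives

$$Q(r)\le Cr^{-1}\textstyle\sum_{0\le j\le r}|\rho_j| . \tag{1.3}$$

Thus (1.2) follows from $\rho_k\log k\to0$, which is Berman's condition from extreme value theory [11].

Some of our tools come from other subjects. The backward supremum in Section 2 follows Loynes [12], and the indefinite function in Section 4 is of Chetaev's type. Long memory is known to produce heavy tails in Gaussian queues [13], and local spectral mass is known to govern Gaussian persistence probabilities [14]. A queue can be overloaded by a shift in the mean of its input. For (1.1) we show that such a shift is harmless, so a different perturbation has to be found.

Section 2 develops averaging over an infinite horizon. Section 3 proves the upper bounds, allowing a nonzero input mean. Section 4 shows that a weak sinusoid can destabilize the averaged equation. Section 5 deduces divergence of the algorithm and a lower bound for purely Gaussian inputs. Section 6 proves that (1.2) is sharp.

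Since $\theta_k/\mu$ obeys (1.1) with unit step, all proofs take $\mu=1$. Each step then has length at most $\sqrt n$. The letters $C,c$ denote positive constants that may change from line to line, and $\psi(y)=E\,\mathrm{sgn}(y+W)$ with $W$ standard normal.

## 2. AVERAGING OVER AN INFINITE HORIZON

For a law $\nu$ on $\mathbb R^n$, the averaged update is

$$f_\nu(\theta)=\int \mathrm{sgn}(X)\,\mathrm{sgn}(X'\theta)\,\nu(dX).$$

Let $\mathcal N$ be a convex, weakly compact set of laws with densities. We call $U:\mathbb R^n\to\mathbb R$ a *descent function* for $\mathcal N$ if it is positively homogeneous of degree one, is $C^1$ away from the origin, and satisfies

$$\nabla U(\theta)'f_\nu(\theta)>0\qquad(\theta\ne0,\ \nu\in\mathcal N). \tag{2.1}$$

It may take negative values. Fix such a $U$, scaled so that $\|\nabla U\|\le1$.

For a block $I$ of consecutive integers, let $\nu_I$ be the empirical law of $X_k$, $k\in I$. Let $d(\nu,\tilde\nu)$ be the supremum of $|\int h\,d(\nu-\tilde\nu)|$ over 1-Lipschitz functions with $|h|\le1$. This distance is convex and metrizes weak convergence.

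**Lemma 1:** There is $a\in(0,1/(2\sqrt n)]$ such that, for every trajectory and every block $I=[k,k+m)$,

$$m\le a\|\theta_k\|,\quad d(\nu_I,\mathcal N)\le a\quad\Longrightarrow\quad U(\theta_{k+m})\le U(\theta_k)-am .$$

**Proof:** Otherwise take counterexamples with $a\to0$. Along a subsequence, $\theta_k/\|\theta_k\|\to\bar\theta$ and $\nu_I\to\nu\in\mathcal N$. The directions of all iterates in the block tend uniformly to $\bar\theta$. Hence, for each $\epsilon>0$, eventually $\mathrm{sgn}(X_l'\theta_l)=\mathrm{sgn}(X_l'\bar\theta)$ for $l\in I$ unless $|X_l'\bar\theta|\le\epsilon\|X_l\|$.

This exceptional set is closed, and its $\nu$-measure vanishes as $\epsilon\to0$. The portmanteau theorem gives $(\theta_{k+m}-\theta_k)/m\to-f_\nu(\bar\theta)$. Therefore $(U(\theta_{k+m})-U(\theta_k))/m\to-\nabla U(\bar\theta)'f_\nu(\bar\theta)<0$, a contradiction. ∎

**Assumption 1:** There are an integer $N_0$ and a stationary ergodic sequence $Y_k\in[0,2]$ such that $EY_0\le a/4$ and

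$$d(\nu_{[k,k+N_0)},\mathcal N)\le Y_k+a/4\quad\text{for all }k .$$

Put $\beta=a^2/(16\sqrt n)$, $\delta=a\beta/12$ and $r_*=N_0/\delta$. With $S(I)=\sum_{j\in I}(Y_j-EY_0)$, define

$$\xi_k^-=\sup_{N\ge0}\Big(\frac{|S[k-N,k)|}{\delta}-N\Big),\qquad \xi_k^+=\sup_{N\ge0}\Big(\frac{|S[k,k+N)|}{\delta}-N\Big).$$

Both sequences are stationary and ergodic. They are almost surely finite by the ergodic theorem.

**Lemma 2:** Under Assumption 1, let $r\ge r_*$.

(i) If $\xi_k^-\le r$ and $k\ge\|\theta_0\|/\delta$, then $U(\theta_k)\le r$.

(ii) If $\xi_k^+\le r$, $\|\theta_k\|=r$ and $U(\theta_k)\le\delta r$, then $\|\theta_{k+s}\|\ge\delta s$ for all $s\ge0$.

**Proof:** Set $s_0=0$, $r_j=r+s_j$, $m_j=\lceil\beta r_j\rceil\le2\beta r_j$ and $s_{j+1}=s_j+m_j$. Let $I_j=[k-s_{j+1},k-s_j)$ in case (i), and $I_j=[k+s_j,k+s_{j+1})$ in case (ii). Then

$$|S(I_j)|\le\delta(r_j+r_{j+1})\le3\delta r_j\le am_j/4 .$$

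The law $\nu_{I_j}$ is within $2N_0/m_j\le a/4$ of the average of $\nu_{[l,l+N_0)}$ over $l\in I_j$. Convexity and Assumption 1 give $d(\nu_{I_j},\mathcal N)\le a$.

(i) We prove $U(\theta_{k-s_j})\le ar_j$ by downward induction. For the largest $j$ with $s_j\le k$, the left side is at most $\delta k+\sqrt n\,m_j\le ar_j$. Suppose the claim holds for $j+1$. If $\|\theta_{k-s_{j+1}}\|\ge m_j/a$, Lemma 1 gives it for $j$. Otherwise $U(\theta_{k-s_j})\le m_j/a+\sqrt n\,m_j\le ar_j$. Now take $j=0$.

(ii) We prove $U(\theta_{k+s_j})\le\delta r-as_j$ by upward induction. It holds for $j=0$. If it holds for $j$, then

$$\|\theta_{k+s_j}\|\ge\max\{r-\sqrt n\,s_j,\ as_j-\delta r\}\ge\frac{ar_j}{8\sqrt n}\ge\frac{m_j}{a}.$$

The middle inequality follows by averaging the two entries, with weight $a/(4\sqrt n)$ on the first. Lemma 1 continues the induction. Finally, for $s_j\le s\le s_{j+1}$,

$$\|\theta_{k+s}\|\ge m_j/a-\sqrt n\,m_j\ge m_j\ge\delta s.\qquad∎$$

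## 3. BEHAVIOR OF THE ALGORITHM WITH GAUSSIAN INPUTS

The Lyapunov function of [1] is $\theta'R\theta$, where $R$ is the regressor covariance. An integrating factor extends it to inputs with a nonzero mean. Write $\mathbf 1=(1,\dots,1)'$.

**Lemma 3:** Let $R$ be positive definite with unit diagonal, and let $b\in\mathbb R$. The law $\nu=N(b\mathbf 1,R)$ has a descent function that is positive away from the origin.

**Proof:** Put $\sigma=(\theta'R\theta)^{1/2}$, $y=\mathbf 1'\theta/\sigma$ and $\varrho=R\theta/\sigma$. The $i$th component of $f_\nu(\theta)$ is $\Gamma(\varrho_i,y)$, where

$$\Gamma(t,y)=E[\mathrm{sgn}(b+W_1)\,\mathrm{sgn}(by+W_2)]$$

for standard normals of correlation $t$. This function is continuous. It is strictly increasing in $t\in[-1,1]$, since its derivative in the interior is four times a bivariate normal density. Also $y\Gamma(0,y)=y\psi(b)\psi(by)\ge0$.

Let $-\kappa(y)$ be the unique minimizer of $|\Gamma(\cdot,y)|$ on $[-1,1]$. Then $\kappa$ is continuous, $y\kappa(y)\ge0$, and

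$$(t+\kappa(y))\,\Gamma(t,y)>0\quad\text{unless } t=-\kappa(y). \tag{3.1}$$

Define

$$U(\theta)=\sigma\exp\int_0^y\frac{\kappa(t)}{1+t\kappa(t)}\,dt .$$

Since $\nabla\sigma=\varrho$ and $\nabla y=(\mathbf 1-y\varrho)/\sigma$,

$$\nabla U=\frac{U}{\sigma(1+y\kappa(y))}\,(\varrho+\kappa(y)\mathbf 1).$$

This vector is nonzero because $\theta'\nabla U=U>0$. Summing (3.1) over the components proves (2.1). ∎

**Proposition 1:** Let $x$ be an ergodic Gaussian input with positive variance and any mean. There are $C,c>0$, depending only on $n$ and the law of $x$, such that for all $\mu>0$, $k\ge C\|\theta_0\|/\mu$ and $r\ge1$,

$$P(\|\theta_k\|>C\mu r)\le C\sum_{i\ge0}\exp\Big(-\frac{c}{Q(2^ir)}\Big). \tag{3.2}$$

Even if the series diverges, the left side tends to zero as $r\to\infty$, uniformly in these $k$. Under (1.2),

$$\limsup_{k\to\infty}E\|\theta_k\|^p\le C_p\,\mu^p\quad\text{for every }p>0. \tag{3.3}$$

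**Proof:** Scaling $x$ does not affect (1.1), so assume unit variance. The regressor covariance is positive definite because $F$ has no atoms. Let $\nu$ be the regressor law. Take $\mathcal N=\{\nu\}$, $U$ from Lemma 3, and $Y_k=d(\nu_{[k,k+N_0)},\nu)$. By ergodicity, Assumption 1 holds for large $N_0$.

We have $U\ge c\|\theta\|$. So, for $C$ large, Lemma 2(i) bounds the left side of (3.2) by $P(\xi_0^->2r/\delta)$, which tends to zero.

To estimate this probability, we first bound the covariance of $N$ consecutive samples, using Gallagher's large sieve argument [15]. Let $\Pi(\lambda)=\sum_{0\le j<N}b_je^{ij\lambda}$. Divide the circle into $4N$ equal arcs $J$, each of $F$-mass at most $Q(N)$. On each arc,

$$\max_J|\Pi|^2\le|J|^{-1}\int_J|\Pi|^2+2\int_J|\Pi|\,|d\Pi/d\lambda| .$$

Summing, and using the Cauchy–Schwarz inequality and Parseval's identity, gives $\int|\Pi|^2dF\le CNQ(N)\sum|b_j|^2$. Thus the covariance matrix has norm at most $CNQ(N)$.

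The sum $S_N=S[-N,0)$ depends on at most $N+N_0+n$ consecutive samples and is $n$-Lipschitz in each. As a function of a standard normal vector, it therefore has a Lipschitz constant $L$ with $L^2\le CN^2Q(N)$. Any such function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$ [16]. Hence

$$P(|S_N|>\delta N/2)\le2e^{-c/Q(N)}. \tag{3.4}$$

The increments of $S_N$ are bounded by 2. So $\xi_0^->2r/\delta$ forces $|S_N|>\delta N$ for some $N>r$. In each range $[2^ir,2^{i+1}r)$ choose $O(1/\delta)$ integers so that every integer $N$ in the range has a chosen $\tilde N$ with $0\le N-\tilde N\le\delta N/4$. Then $|S_{\tilde N}|>\delta\tilde N/2$, and a union bound using (3.4) proves (3.2).

Under (1.2), the right side of (3.2) decays faster than every power of $r$. This gives (3.3). ∎

## 4. THE AVERAGED EQUATION WITH A WEAK SINUSOID

In this section and the next, $n=3$ and $\omega\in(0,\pi)\setminus\{\pi/2\}$. Let $M(\lambda)$ be the $3\times2$ matrix with rows $(\cos j\lambda,-\sin j\lambda)$, $j=1,0,-1$. Let $v(\lambda)=(1,-2\cos\lambda,1)'$ be the notch filter at frequency $\lambda$. Then

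$$v(\lambda)'M(\tilde\lambda)=(2\cos\tilde\lambda-2\cos\lambda,\ 0). \tag{4.1}$$

With $\mathbf e=(e_1,e_2)'=(\cos\varphi,\sin\varphi)'$, the vector $AM(\omega)\mathbf e$ consists of three samples of a sinusoid of amplitude $A$. Let $\mathcal N(R,A)$ be the set of laws of $V+AM(\omega)\mathbf e$, where $V\sim N(0,R)$ and $\varphi$ is any independent phase satisfying

$$Ee^{2i\varphi}=Ee^{4i\varphi}=0. \tag{4.2}$$

This set is convex and weakly compact.

**Proposition 2:** For every $\varepsilon\in(0,1)$ there are $A\in(0,\varepsilon)$, a positive definite Toeplitz matrix $R$ with unit diagonal, and an even descent function $U$ for $\mathcal N(R,A)$, such that $U$ is negative at some vector $(1,v_2,1)'$.

**Remark:** The noise will be concentrated near $\omega$, and the error will be nearly a notch filter there. Hard limiting the input creates a third harmonic, which the notch does not remove. This harmonic pushes the error along the notch direction. Whether it pushes inward or outward depends on which side of the sinusoid the noise is centered.

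**Proof:** We study a singular limiting model and then perturb it.

*Step 1: the singular model.* Write $M=M(\omega)$ and $v=v(\omega)$. Let $G\in\mathbb R^2$ and $W\in\mathbb R$ be standard normal, with $G,W,\varphi$ independent. For $A,B\in[0,1]$ and $(t,z)\in\mathbb R\times\mathbb R^2$, set

$$Z=G+A\mathbf e,\qquad \zeta=W+B(e_1-AZ_1/2),\qquad H(t,z)=E[\mathrm{sgn}(MZ)\,\mathrm{sgn}(t\zeta+z'Z)].$$

Given $\varphi$, each argument of a sign is a nondegenerate normal variable when $(t,z)\ne0$. So $H$ is jointly continuous there in $A,t,z$ and the law of $\varphi$.

Negating $(G,W,\mathbf e)$ leaves the integrand unchanged, so in computing $H$ we may take $\mathbf e$ symmetric. By (4.2), its moments through order five are then those of a uniform phase. All estimates below are uniform in the phase law.

We shall fix $q_0,B>0$ such that, for all small $A>0$ and $\vartheta=ABq_0$,

$$\cos\omega\cdot v'H(1,z)<0\qquad\text{if }\|z\|\le2\vartheta, \tag{4.3}$$

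$$z'M'H(t,z)>0\qquad\text{if }z\ne0,\ \|z\|\ge\vartheta|t|. \tag{4.4}$$

*Step 2: proof of (4.3).* Integrating out $W$ and shifting the mean of $Z$ gives

$$H(1,z)=e^{-A^2/2}E\big[\mathrm{sgn}(MG)\,e^{AG'\mathbf e}\,\psi(Be_1-ABG_1/2+z'G)\big]. \tag{4.5}$$

Put $z=ABq$ with $\|q\|\le1$, and define

$$K(y)=E\big[e^{y'\mathbf e}\psi\big(B(e_1-y_1/2+q'y)\big)\big],\qquad \mathcal L(T)=E[v'\mathrm{sgn}(MG)\,T(G)].$$

By rotational symmetry and $v'M=0$, the functional $\mathcal L$ annihilates linear forms and their products with $\|y\|^2$. The function $K$ is odd, and its derivatives of order five are $O(e^{\|y\|})$. If $K_3$ denotes its cubic Taylor term, then

$$e^{A^2/2}\,v'H(1,ABq)=A^3\mathcal L(K_3)+O(A^5). \tag{4.6}$$

Polar coordinates give

$$E[\mathrm{sgn}(G_1\cos\alpha+G_2\sin\alpha)(G_1+iG_2)^3]=-\tfrac{2}{3\pi}E\|G\|^3\,e^{3i\alpha}.$$

The real cubic forms are spanned by $\|y\|^2y_1$, $\|y\|^2y_2$, $y_1^3-3y_1y_2^2$ and $3y_1^2y_2-y_2^3$. Their values at $y=(1,i)$ are $0,0,4,4i$. Checking these four forms shows that every real cubic form $T$ satisfies

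$$\mathcal L(T)=\tfrac{4}{3\pi}E\|G\|^3\,\sin^2\omega\,\cos\omega\ \mathrm{Re}\,T(1,i). \tag{4.7}$$

Here we used $\cos\omega-\cos3\omega=4\sin^2\omega\cos\omega$.

Let $T_l$ be the cubic Taylor term of $E[e^{y'\mathbf e}(e_1-y_1/2+q'y)^l]$. Since $\psi(s)=\sqrt{2/\pi}\,(s-s^3/6+\cdots)$,

$$K_3=\sqrt{2/\pi}\,(BT_1-B^3T_3/6)+O(B^5).$$

The form $T_1=\|y\|^2\{y_1/16+(q'y-y_1/2)/4\}$ is annihilated by $\mathcal L$. At $q=0$, condition (4.2) gives

$$T_3(1,i)=\tfrac16E[e^{3i\varphi}\cos^3\varphi]-\tfrac34E[e^{2i\varphi}\cos^2\varphi]+\tfrac34E[e^{i\varphi}\cos\varphi]-\tfrac18=\frac{4+Ee^{6i\varphi}}{48}.$$

The real part is at least $1/16$. Fix $q_0\in(0,1/2]$ so that it is at least $1/32$ whenever $\|q\|\le2q_0$. Then (4.6) and (4.7) prove (4.3) for each small $B$ and all $A$ sufficiently small in terms of $B$.

*Step 3: proof of (4.4).* Expand (4.5) to first order in $(A,z)$:

$$H(1,z)=\sqrt{2/\pi}\,M\Big\{A\,E[\mathbf e\,\psi(Be_1)]+E[\dot\psi(Be_1)]\big(z-(AB/2,0)'\big)\Big\}+O(A^2+\|z\|^2),$$

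where $\dot\psi$ is the derivative of $\psi$. On expanding in $B$, the terms of order $AB$ cancel, leaving

$$H(1,z)=\tfrac2\pi Mz+O\big(B^2\|z\|+AB^3+A^2+\|z\|^2\big).$$

For $\|z\|\ge\vartheta$ the remainder is $\|z\|\,O(B^2/q_0+A/(Bq_0)+\|z\|)$. The matrix $M$ has rank two. We can therefore fix small $B$ and $z_0>0$ so that, for all small $A$, (4.3) holds and (4.4) holds when $t=1$ and $\vartheta\le\|z\|\le z_0$.

Since $H$ is odd and homogeneous of degree zero, it remains to treat unit vectors $(t,z)$ with $\|z\|\ge z_0|t|$. At $A=0$, the variable $\zeta$ is independent of $Z=G$. Conditioning on $\zeta$ and using monotonicity in the correlation, as in Lemma 3, shows that each component of $H$ has the sign of the corresponding component of $Mz$. Thus $z'M'H>0$ at $A=0$. By compactness this persists for small $A$. Fix such an $A<\varepsilon$.

*Step 4: a nonsingular covariance.* Let $\eta$ be small, with the sign of $\cos\omega$. Define $\omega_1,\omega_2$ near $\omega$ by

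$$2A(\cos\omega-\cos\omega_1)=\eta B(1-A^2/2),\qquad 2(\cos\omega_2-\cos\omega_1)=-\eta AB/2 .$$

Write $\bar v=v(\omega_1)$ and $\bar M=M(\omega_1)$. With an independent standard normal $w\in\mathbb R^3$, put

$$X=M(\omega_2)G+\eta w/\|\bar v\|+AM\mathbf e .$$

The Gaussian part has covariance $[\cos((i-j)\omega_2)]_{ij}+\eta^2I/\|\bar v\|^2$, which is Toeplitz and positive definite. By (4.1), $\bar v'X=\eta\zeta$ with $W=\bar v'w/\|\bar v\|$.

Use the coordinates $t=\bar v'\theta/\|\bar v\|^2$ and $z=\bar M'\theta/\eta$. Then

$$X'\theta/\eta=t\zeta+z'(\bar M'\bar M)^{-1}\bar M'X .$$

As $\eta\to0$ we have $X\to MZ$. The averaged update is therefore $f(\theta)=\mathrm{sgn}(\eta)H_\eta(t,z)$, where $H_\eta\to H$. By joint continuity and compactness, the convergence is uniform over unit vectors $(t,z)$ and phase laws.

*Step 5: the descent function.* Define

$$\Upsilon(\alpha,\tau)=D-2\tau^2/D,\qquad D=\big((\alpha^2-\tau^2)_+^2+\tau^4\big)^{1/4},\qquad U(\theta)=\Upsilon(\|z\|,\vartheta t),$$

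with $U(0)=0$. Then $U$ is even, positively homogeneous of degree one, and $C^1$ away from the origin.

For $0\le\alpha\le\tau$ we have $\Upsilon=-\tau$. By continuity there is $l\in(1,2]$ such that $\Upsilon_\tau<0$ for $0\le\alpha\le l\tau$, $\tau>0$. Also $\Upsilon_\alpha>0$ for $\alpha>\tau\ge0$.

It suffices to check (2.1) for unit vectors $(t,z)$ with $t\ge0$. There

$$\nabla U'f=\frac{\Upsilon_\alpha}{|\eta|}\,\frac{z'\bar M'H_\eta}{\|z\|}+\vartheta\,\Upsilon_\tau\,\mathrm{sgn}(\eta)\,\frac{\bar v'H_\eta}{\|\bar v\|^2},$$

and the first term is zero when $\|z\|\le\vartheta t$. Let $|\eta|$ be small.

- On $\|z\|\le l\vartheta t$, the second term is positive by (4.3), and the first is nonnegative by (4.4).
- On $\|z\|\ge l\vartheta t$, the first term is at least $c/|\eta|$ by (4.4), and the second is bounded.

So (2.1) holds. Moreover $U(\bar v)=-\vartheta<0$. Dividing $X$ by $(1+\eta^2/\|\bar v\|^2)^{1/2}$ gives unit noise variance, reduces $A$, and leaves $f$ unchanged. ∎

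## 5. DIVERGENCE OF THE ALGORITHM

Fix $A,R,U,v_2$ from Proposition 2, and the constants of Section 2 for $\mathcal N=\mathcal N(R,A)$. We first show that one set of input words carries all bounded generic states deep into the cone $\{U<0\}$. Write $\theta^{(i)}$ for the components of $\theta$, and let

$$\Theta(K,d_0)=\{\theta:\ \|\theta\|\le K,\ \mathrm{dist}(\theta^{(1)},\mathbb Z)\ge d_0\}.$$

The distance from $\theta^{(1)}$ to $\mathbb Z$ is constant along trajectories.

**Lemma 4:** Let $K,d_0>0$. For every large integer $L$ there are $\ell$ and a nonempty open set $O\subset\mathbb R^\ell$ with the following property. If $\theta_0\in\Theta(K,d_0)$ and $(x_0,\dots,x_{\ell-1})\in O$, then $\theta_{\ell+2}$ is within $C$ of one of the points $\pm L(1,v_2,1)'$. The constant $C$ depends on neither $L$ nor the other samples.

**Proof:** The word has two stages with prescribed signs. Successive magnitudes increase by a factor exceeding $\Lambda$ in the first stage, and decrease by such a factor in the second. We choose $\Lambda$ large after the length is fixed. The first two steps of each stage and the two steps after the word are uncontrolled, and contribute a bounded displacement.

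In the first stage the newest sample determines the sign of $X_j'\theta_j$, because $|\theta^{(1)}_j|\ge d_0$. With $t_j=\mathrm{sgn}(x_jx_{j-1})$, the increment is

$$-\mathrm{sgn}(\theta_j^{(1)})\,(1,\ t_j,\ t_jt_{j-1})'.$$

Begin with $t_j=+1$ for $\lceil K\rceil+4$ controlled steps. Then $|\theta^{(1)}|<1$, and its sign alternates for the rest of the stage. Call its current sign $\varsigma$. When preceded by $+$, the following blocks of values of $t_j$ have these effects.

| Block | Displacement |
|---|---|
| $(-,+)$ | $\varsigma(0,2,0)'$ |
| $(+,-,+,+)$ | $\varsigma(0,-2,0)'$ |
| $(-,-,+,+)$ | $\varsigma(0,0,4)'$ |

Each block has even length and ends in $+$. So a concatenation independent of $\theta_0$ leads to within a bounded distance of $\varsigma L(0,v_2,2)'$.

In the second stage give the samples the periodic signs $+,+,-,-$. While $\varsigma\theta^{(3)}\ge1$, the oldest sample determines the error sign, and the increments are $\varsigma(1,\pm1,-1)'$ with alternating middle entry. For large $L$ this remains true for $L$ steps. These steps end within a bounded distance of $\varsigma L(1,v_2,1)'$. ∎

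Call a process *admissible* if it is zero mean, ergodic and Gaussian, has regressor covariance $R$, and has a spectral measure that dominates a positive multiple of Lebesgue measure. Let $\mathcal S(\epsilon_0)$ be the shift invariant set of deterministic sequences $s$ such that

$$\sup_j|s_j-A\cos(\lambda j+\varphi)|\le\epsilon_0\quad\text{for some }\varphi\text{ and some }\lambda\text{ with }|\lambda-\omega|\le\epsilon_0 .$$

**Lemma 5:** For admissible $g$ there is $\epsilon_0>0$ such that the inputs $x=g+s$, $s\in\mathcal S(\epsilon_0)$, have these properties.

(i) They satisfy Assumption 1 with a common sequence $Y_k$, where $Y_k$ is a function of $g_{k-2},\dots,g_{k+N_0-1}$.

(ii) Given $K,d_0>0$, there are $c_0>0$ and $k_0$, independent of $s$, such that the following holds on an event of probability at least $c_0$ determined by $(g_j)_{j\ge0}$. Every trajectory starting in $\Theta(K,d_0)$ obeys $\|\theta_k\|\ge\delta(k-k_0)$ for all $k\ge0$.

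**Proof:** (i) Let $Y_k$ be the supremum over $\varphi$ of $d(\nu_{[k,k+N_0)},\mathcal N)$, computed for the input $g_j+A\cos(\omega j+\varphi)$. This sequence is stationary and ergodic.

The product of $g$ with the rotation by $\omega$ on any orbit closure is ergodic. The uniform law on an orbit closure satisfies (4.2), because $e^{2i\omega}\ne1$ and $e^{4i\omega}\ne1$. So for a dense set of $\varphi$ the distance tends to zero almost surely as $N_0\to\infty$. It is Lipschitz in $\varphi$ uniformly in $N_0$, and hence $EY_0\to0$. Fix $N_0$ with $EY_0\le a/4$.

On each window $[k-2,k+N_0)$, a sequence in $\mathcal S(\epsilon_0)$ is within $(N_0+3)\epsilon_0$ of a sinusoid of amplitude $A$ and frequency $\omega$. Taking $\sqrt3(N_0+3)\epsilon_0\le a/4$ proves (i).

(ii) Choose $r_0\ge r_*$ with

$$P(\xi_0^+\le r_0)\ge3/4,\qquad P(\xi_0^-\le r_0)\ge3/4. \tag{5.1}$$

In Lemma 4 take $L$ so large that $\|\theta_{\ell+2}\|\ge r_0$ and $U(\theta_{\ell+2})<0$. By Lemma 2(ii), the required growth holds with $k_0=\ell+2$ on the event

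$$\{(x_0,\dots,x_{\ell-1})\in O,\ \xi^+_{\ell+2}\le r_0\}.$$

Realize $g$ as $g^\circ+w$, where $w$ is nondegenerate white Gaussian noise independent of $g^\circ$. The variable $\xi^+_{\ell+2}$ does not involve $w_0,\dots,w_{\ell-1}$. With probability at least $1/2$, it is at most $r_0$ and $g^\circ_0,\dots,g^\circ_{\ell-1}$ are bounded by a fixed constant. On this event, conditionally on everything except $w_0,\dots,w_{\ell-1}$, the word is normal with bounded mean and a fixed nonsingular covariance. Its probability of lying in $O$ is therefore bounded below. ∎

By *moving average noise* we mean a zero mean stationary Gaussian process whose spectral density is a strictly positive trigonometric polynomial.

Every positive definite Toeplitz matrix, with first row $(\rho_0,\rho_1,\rho_2)$, is the regressor covariance of such a noise. Indeed, for large $L$ the row $(\rho_0-1/L,\ \rho_1/(1-1/L),\ \rho_2/(1-2/L))$ still gives a positive definite matrix, and so begins the covariance sequence of an autoregression. Multiply that sequence by $(1-|j|/L)_+$ and add $1/L$ at lag zero.

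**Proposition 3:** Let $g$ be moving average noise with regressor covariance $R$, and let $x_k=g_k+A\cos(\omega k+\varphi)$. For every $\varphi$, every $\mu>0$ and every generic $\theta_0$,

$$\liminf_{k\to\infty}\frac{\|\theta_k\|}{\mu k}\ge\delta\quad\text{almost surely.} \tag{5.2}$$

**Remark:** The frequencies $0$ and $\pi$ cannot be included. Frequency zero is covered by Proposition 1. Frequency $\pi$ reduces to it on multiplying $x_k$ by $(-1)^k$ and $\theta^{(i)}$ by $(-1)^i$.

**Remark:** The tests of [5], [6] do not detect this divergence. Average the phase of the sinusoid $s$ over its orbit closure. Gaussian integration by parts and the identity $s_j+s_{-j}=2s_0\cos j\omega$ show that the symmetric part of $E[\mathrm{sgn}(X)X']$ is

$$E[\dot\psi(s_0)]\,R+E[s_0\psi(s_0)]\,M(\omega)M(\omega)',$$

which is positive definite.

**Proof:** Let $\mathcal D$ be the event in (5.2), let $\mathcal F_k=\sigma(g_j:j<k)$, and let $d_0=\mathrm{dist}(\theta_0^{(1)},\mathbb Z)$. Choose $m$ so that $(g_j)_{j\ge k+m-2}$ is independent of $\mathcal F_k$. Take $r_0$ from (5.1) and put $r_1=(r_0+2m)/\delta$.

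Suppose $U(\theta_k)\le r_0$, so that $U(\theta_{k+m})\le\delta r_1$. If $\|\theta_k\|\ge r_1+2m$, then Lemma 2(ii) gives $\mathcal D$ whenever $\xi^+_{k+m}\le r_0$. Otherwise $\theta_{k+m}\in\Theta(r_1+4m,d_0)$, and Lemma 5(ii) applies from time $k+m$. In both cases the event used is independent of $\mathcal F_k$. Thus

$$P(\mathcal D\mid\mathcal F_k)\ge\min(3/4,c_0)\quad\text{on }\{U(\theta_k)\le r_0\}.$$

By ergodicity, $\xi_k^-\le r_0$ infinitely often. Lemma 2(i) then gives $U(\theta_k)\le r_0$ infinitely often. Since $P(\mathcal D\mid\mathcal F_k)$ converges almost surely to the indicator of $\mathcal D$, we obtain $P(\mathcal D)=1$. ∎

An ergodic Gaussian input contains no sinusoid, but it can imitate one for a long time. The next result bounds the probability of that imitation from below.

**Proposition 4:** Let the input $x$ be admissible, with spectral measure $F$. There is $c>0$ with the following property. For every $\mu>0$ and generic $\theta_0$ there is $c_1>0$ such that, for all large $k$ and all $|\lambda-\omega|\le c$,

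$$P(\|\theta_k\|\ge c\mu k)\ge c_1\exp\Big(-\frac{A^2}{F[\lambda-c/k,\lambda+c/k]}\Big). \tag{5.3}$$

**Proof:** Apply Lemma 5 with $g=x$. Choose $c\le\min(\epsilon_0,\delta/2)$ so that $[\omega-2c,\omega+2c]\subset(0,\pi)$. Let $J=[\lambda-c/k,\lambda+c/k]$.

Let $\Xi$ be the Gaussian variable in the closed linear span of $x$ whose spectral representation is $A\,1_{J\cup(-J)}/(2F(J))$. Then

$$E\,\Xi^2=\frac{A^2}{2F(J)},\qquad s_j:=E[\Xi x_j]=\frac{A}{F(J)}\int_J\cos(j\tau)\,F(d\tau).$$

Weighting the probability by $\exp(\Xi-E\,\Xi^2/2)$ changes the law of $x$ to that of $x+s$.

For $|j|\le k$ we have $|s_j-A\cos\lambda j|\le Ac\le\epsilon_0$. So on the samples that determine $\theta_k$, the sequence $s$ agrees with a member of $\mathcal S(\epsilon_0)$. For $k\ge2k_0$, Lemma 5(ii) gives the event $\mathcal E=\{\|\theta_k\|\ge ck\}$ weighted probability at least $c_0$. By the Cauchy–Schwarz inequality,

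$$c_0^2\le P(\mathcal E)\exp(E\,\Xi^2),$$

which implies (5.3). ∎

## 6. SHARPNESS OF THE MEMORY CONDITION

We begin with examples stated in terms of correlation decay.

**Proposition 5:** For each $\varepsilon\in(0,1)$ in (i), and each $\alpha\in(0,1)$ in (ii), there is a zero mean, unit variance, ergodic Gaussian input such that the stated properties hold for $n=3$, every $\mu>0$ and every generic $\theta_0$.

(i) For all large $k$, $\ |\rho_k|\le\varepsilon/\log k$ and $E\|\theta_k\|\ge\mu k^{1-\varepsilon}$.

(ii) $\rho_k=O(k^{-\alpha})$, and for all large $r$,

$$e^{-Cr^\alpha}\le\sup_kP(\|\theta_k\|\ge\mu r)\le e^{-cr^\alpha}.$$

**Remark:** The input in (i) has the same stable averaged equation as a moving average noise, for which (3.2) gives exponential tails. The averaged equation therefore cannot decide whether the mean error is bounded, even among Gaussian inputs. This does not conflict with the finite horizon propositions of [1].

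**Proof:** Fix $\omega=2\pi/3$ and take $A,R$ from Proposition 2, with $A<\varepsilon/5$ in case (i). For a finite measure $m$ on $(0,\tau_0]$, let $u$ be zero mean Gaussian with covariances

$$\cos(\omega k)\int e^{-\tau|k|}\,m(d\tau).$$

Its spectral measure is a mixture of wrapped Cauchy laws of scale $\tau$, centered with equal weights at $\pm\omega$. Such a law has at least half its mass within $\tau$ of its center. Hence

$$F_u[\omega-h,\omega+h]\ge m(0,h]/4. \tag{6.1}$$

For each of the two measures below, take $\tau_0$ so small that $R$ minus the regressor covariance of $u$ is positive definite. Adding independent moving average noise then gives an admissible input $x$. Its covariances agree with those of $u$ at large lags.

(i) Take $m(0,\tau]=\varepsilon/(3\log(1/\tau))$. Splitting the integral at $\tau=k^{-1/2}$ gives

$$|\rho_k|\le\frac{2\varepsilon}{3\log k}+O(e^{-\sqrt k}).$$

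By (5.3) and (6.1), $P(\|\theta_k\|\ge ck)\ge c_1(k/c)^{-12A^2/\varepsilon}$. Since $12A^2/\varepsilon<\varepsilon/2$, the claim follows.

(ii) Take $m(0,\tau]=\tau^\alpha$, so that $\rho_k=O(k^{-\alpha})$. The upper bound follows from (1.3) and (3.2), since the finitely many earlier iterates are bounded. The lower bound follows from (5.3) and (6.1) with $k=\lceil r/c\rceil$. ∎

The failure in (i) is not confined to specially constructed sources. Let $u$ be a zero mean ergodic Gaussian source. A *received input* is a process $x=h*u+g$, where $h$ is a real finite impulse response and $g$ is independent moving average noise.

**Proposition 6:** Suppose the spectral measure $F_u$ has a bounded density in neighborhoods of $0$, $\pi/2$ and $\pi$. The following are equivalent.

(a) The source satisfies (1.2).

(b) For every received input and every $n$, the bounds (3.3) hold for all $\mu$ and $\theta_0$.

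(c) For every received input, the three-tap algorithm has $\sup_kE\|\theta_k\|<\infty$ for some $\mu>0$ and some generic $\theta_0$.

If (a) fails, then for each $\varepsilon\in(0,1)$ there is a received input on which the three-tap algorithm satisfies

$$\limsup_{k\to\infty}\ k^{\varepsilon-1}E\|\theta_k\|=\infty \tag{6.2}$$

for every $\mu>0$ and every generic $\theta_0$.

**Proof:** A received input has $Q_x(r)\le CQ_u(r)+C/r$. So (a) implies (b) by Proposition 1, and (b) implies (c). It remains to prove (6.2) when (a) fails.

In that case there are $\gamma>0$, $r_j\to\infty$ and $\lambda_j\to\omega\in[0,\pi]$ with

$$F_u[\lambda_j-1/r_j,\lambda_j+1/r_j]\ge\gamma/\log r_j .$$

The density hypothesis excludes $\omega=0,\pi/2,\pi$. Take $A,R$ from Proposition 2 for this $\omega$, with $A^2<\varepsilon\gamma/4$.

Let $h_l=(2/L)\cos\omega l$ for $0\le l<L$. Its frequency response has modulus at most 2. As $L\to\infty$, the response tends to 1 at $\pm\omega$ and to 0 elsewhere. Since $F_u$ has no atoms, the variance of $h*u$ tends to zero.

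Fix $L$ so large that the squared gain exceeds $1/2$ near $\omega$, and $R$ minus the regressor covariance of $h*u$ is positive definite. Choose $g$ to make up the difference. Then $x=h*u+g$ is admissible.

Take $c$ from Proposition 4 and put $k_j=\lfloor cr_j\rfloor$. For large $j$,

$$F_x[\lambda_j-c/k_j,\lambda_j+c/k_j]\ge\gamma/(2\log r_j).$$

Now (5.3) gives $E\|\theta_{k_j}\|\ge c\,c_1k_j\,r_j^{-\varepsilon/2}$, which proves (6.2). ∎

## 7. CONCLUSION

For every ergodic Gaussian input, the error of the sign-sign algorithm without measurement noise is eventually of order $\mu$ in probability. Correlations of size $o(1/\log k)$ make it of order $\mu$ in every moment. With three taps and generic initial error, an arbitrarily small multiple of $1/\log k$ already permits nearly linear growth of the mean error, at every step size. The cause is the instability produced by a weak sinusoid, which a long memory input occasionally imitates.

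The lower bounds use nearly singular regressor covariances, and we have not determined how large the eigenvalue spread must be. Proposition 6 also leaves out sources whose spectral density is unbounded near $0$, $\pi/2$ or $\pi$. A sinusoid at $0$ or $\pi$ cannot cause divergence in ergodic Gaussian noise. Whether one at $\pi/2$ can do so remains open.

## REFERENCES

[1] B. D. O. Anderson, I. M. Y. Mareels, W. A. Sethares and C. R. Johnson, 'Averaging theory for sign-sign LMS.'

[2] S. Dasgupta, C. R. Johnson, Jr. and A. M. Baksho, 'Sign-sign LMS convergence with independent stochastic inputs,' IEEE Trans. Information Theory, Vol. 36, 1990, pp. 197-201.

[3] E. Eweda, 'Transient and tracking performance bounds of the sign-sign algorithm,' IEEE Trans. Signal Processing, Vol. 47, 1999.

[4] B.-E. Jun and D.-J. Park, 'Performance analysis of the sign-sign algorithm for transversal adaptive filters,' Signal Processing, 1997.

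[5] J. A. Bucklew, T. G. Kurtz and W. A. Sethares, 'Weak convergence and local stability properties of fixed step size recursive algorithms,' IEEE Trans. Information Theory, Vol. 39, 1993.

[6] W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, Jr. and R. R. Bitmead, 'Excitation conditions for signed regressor least mean squares adaptation,' IEEE Trans. Circuits and Systems, Vol. 35, 1988, pp. 613-624.

[7] S. Dasgupta and C. R. Johnson, Jr., 'Some comments on the behavior of sign-sign adaptive identifiers,' Systems and Control Letters, Vol. 7, 1986, pp. 75-82.

[8] S. Dasgupta, C. R. Johnson, Jr. and A. M. Baksho, 'Characterizing persistent excitation for the sign-sign equation error identifier,' Automatica, Vol. 29, 1993, pp. 1473-1489.

[9] S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi, 'Error feedback fixes SignSGD and other gradient compression schemes,' arXiv:1901.09847, 2019.

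[10] I. P. Cornfeld, S. V. Fomin and Ya. G. Sinai, Ergodic Theory, Springer, 1982.

[11] S. M. Berman, 'Limit theorems for the maximum term in stationary sequences,' Ann. Math. Statist., Vol. 35, 1964.

[12] R. M. Loynes, 'The stability of a queue with non-independent inter-arrival and service times,' Proc. Cambridge Philos. Soc., Vol. 58, 1962.

[13] I. Norros, 'A storage model with self-similar input,' Queueing Systems, Vol. 16, 1994.

[14] N. Feldheim, O. Feldheim and S. Nitzan, 'Persistence of Gaussian stationary processes: a spectral perspective,' Ann. Probab., Vol. 49, 2021.

[15] P. X. Gallagher, 'The large sieve,' Mathematika, Vol. 14, 1967.

[16] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.
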